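# A Direct Proof of the Lin–Park Theorem on Generalized Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## 0. INTRODUCTION

Given a set $X$ and a function $\psi\colon X\times X\to\overline{\mathbb R}$, the *equilibrium problem* of Blum and Oettli [2] asks for

(EP) $\hat x\in X$ with $\psi(\hat x,z)\ge 0$ for every $z\in X$.

When a multimap $S\colon X\multimap X$ prescribes the feasible points, we have the *quasi-equilibrium problem*, which asks for

(QEP) $\hat x\in S(\hat x)$ with $\psi(\hat x,z)\ge0$ for every $z\in S(\hat x)$.

A second multimap $T\colon X\multimap Y$ and a function $\phi\colon X\times Y\times X\to\overline{\mathbb R}$ give the *generalized quasi-equilibrium problem*, which asks for

(GQEP) $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with $\phi(\hat x,\hat y,z)\ge0$ for every $z\in S(\hat x)$.

Lin and Park [12, Theorem 5] solved (GQEP) under the following assumptions. The sets $X$ and $Y$ are admissible and convex, $S$ is compact and continuous with closed convex values, and $T$ is compact and acyclic. The function $\phi$ is continuous, is quasi-convex in its last variable, and satisfies $\phi(x,y,x)\ge0$ for $y\in T(x)$.

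Their proof is a reduction, through Berge's theorem, to another equilibrium theorem quoted from Park [14]. Theorems of that kind come from a fixed point theorem for compact acyclic maps on admissible convex sets (see [15]), which rests on the homological fixed point theory of multimaps. There are short proofs from Kakutani's theorem for related problems, such as that of Cotrina and Zúñiga [4], but they need local convexity and do not cover an acyclic $T$.

In this paper we prove the Lin–Park theorem directly, with $Y$ an arbitrary Hausdorff space and the other assumptions unchanged. We form one closed set of triples and apply to it the no-retraction proof of Brouwer's theorem. The key fact, used twice, is that a compact space mapped onto an acyclic space with acyclic fibers is acyclic. We include its short proof, so that no fixed point, selection, or maximum theorem has to be quoted. The ingredients are classical and are credited where they occur. The simplification lies in their arrangement, which removes the intermediate theorems.

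We also prove the other principal existence results of [12], Theorem 4 and Corollary 5, which concern constraint maps with open fibers on compact $G$-convex spaces. That proof is shorter than the original, but its method is known, and we claim no gain there over the later literature. Section 4, which contains the main theorem, does not depend on it.

## 1. PRELIMINARIES

All spaces are Hausdorff, and all multimaps have nonempty values. A multimap $T\colon X\multimap Y$ is *u.s.c.* (resp. *l.s.c.*) if $\{x: T(x)\cap B\ne\emptyset\}$ is closed (resp. open) whenever $B\subset Y$ is closed (resp. open). It is *continuous* if it is both, and *compact* if $T(X)$ has compact closure in $Y$. Its *fibers* are the sets $T^-(y)=\{x:y\in T(x)\}$. A u.s.c. multimap with compact values has a closed graph.

A function $g$ from a convex set to $\overline{\mathbb R}$ is *quasi-convex* if all the sets $\{g<r\}$ are convex. The sets $\{g\le r\}$ are then convex too.

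Following Klee [9], we call a nonempty subset $X$ of a topological vector space (t.v.s.) *admissible* if it has this property: given a compact $K\subset X$ and a neighborhood $V$ of $0$, some continuous $h\colon K\to X$ has its range in a finite dimensional subspace and satisfies $u-h(u)\in V$ on $K$.

We write $H^*$ for rational Čech cohomology of compact pairs. Besides the Eilenberg–Steenrod axioms, we use two standard properties [7, 16]. The first is exactness of the Mayer–Vietoris sequence for a union of two compact pairs. The second is continuity: the cohomology of the intersection of a chain of compact pairs is the direct limit of their cohomologies.

A nonempty compact space is *acyclic* if its reduced cohomology vanishes. This agrees with the definition in [12], because the rational Čech homology of a compact space is the dual of its cohomology. A nonempty compact convex subset of any t.v.s. is contractible, hence acyclic. A multimap is *acyclic* if it is u.s.c. and its values are compact and acyclic.

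The remaining notions are needed only in Section 3. A *$G$-convex space* $(X,\Gamma)$ is a nonempty space $X$ with a subset $\Gamma_A$ assigned to each nonempty finite $A\subset X$. For each such $A$, with $|A|=n+1$, there must be a continuous $\varphi_A\colon\Delta_n\to X$ that sends the face $\Delta_J$ into $\Gamma_J$ for every nonempty $J\subset A$. A set is *$G$-convex* if it contains $\Gamma_A$ whenever it contains $A$. A function $g$ is *$G$-quasi-convex* if all the sets $\{g<r\}$ are $G$-convex.

**KKM THEOREM** [10]. *Let $F_0,\dots,F_n$ be closed subsets of the simplex $\Delta_n$. If $\Delta_J\subset\bigcup_{i\in J}F_i$ for every nonempty $J\subset\{0,\dots,n\}$, then $\bigcap_{i=0}^nF_i\neq\emptyset$.*

## 2. AN ACYCLICITY LEMMA AND A COINCIDENCE LEMMA

Our first lemma is a case of the Vietoris–Begle theorem [1].

**LEMMA 1.** *Let $p\colon W\to B$ be a continuous map between compact spaces. If $B$ and all the sets $p^{-1}(b)$, $b\in B$, are acyclic, then $W$ is acyclic.*

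*Proof.* Embed $W$ in a Tychonoff cube $Q$. For closed $A\subset B$, put

$$W_A=\{(p(w),w):p(w)\in A\},\qquad \mathcal H^k(A)=H^k(A\times Q,\,W_A).$$

Since $W_B$ is homeomorphic to $W$ and $B\times Q$ is homotopy equivalent to $B$, it suffices to show that all these groups vanish. They do so if $A$ is empty. They also do so if $A$ is a point, because both members of the pair are then acyclic.

Suppose that $k$ is the least degree in which some $\mathcal H^k(A)$ contains a class $\alpha\neq0$. By continuity and Zorn's lemma, there is a minimal closed $A'\subset A$ on which $\alpha$ remains nonzero. This set has at least two points, so it is the union of two proper closed subsets $A_1$ and $A_2$. In the exact sequence

$$\mathcal H^{k-1}(A_1\cap A_2)\to \mathcal H^k(A')\to \mathcal H^k(A_1)\oplus \mathcal H^k(A_2),$$

the first group is zero by the choice of $k$. The class $\alpha|_{A'}$ maps to zero by the choice of $A'$. Hence $\alpha|_{A'}=0$, a contradiction. ∎

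From Lemma 1 we obtain a coincidence result.

**LEMMA 2.** *Let $P$ be a nonempty compact convex subset of a finite dimensional t.v.s., let $W$ be a compact space, and let $p,q\colon W\to P$ be continuous. If $p^{-1}(x)$ is acyclic for every $x\in P$, then $p(w)=q(w)$ for some $w\in W$.*

*Proof.* The case of a single point is trivial. Up to homeomorphism, we may therefore take $P$ to be the Euclidean unit ball of $\mathbb R^n$, $n\ge1$, with boundary sphere $\Sigma$.

Form $N$ from $W$ by collapsing each fiber $p^{-1}(x)$ with $x\in\Sigma$ to a point. The equivalence relation is closed, so $N$ is compact Hausdorff. The induced map $N\to P$ has acyclic fibers and identifies the collapsed part with $\Sigma$. By Lemma 1, $N$ is acyclic.

Suppose that $p(w)\ne q(w)$ for all $w$. Let $r(w)\in\Sigma$ be the point at which the ray from $q(w)$ through $p(w)$ leaves the ball. Then $r$ is continuous and equals $p$ on $p^{-1}(\Sigma)$, so it induces a retraction of $N$ onto $\Sigma$. This is impossible, since $N$ is acyclic and $\widetilde H^{n-1}(\Sigma)=\mathbb Q$. ∎

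*Remark.* The minimal set argument in Lemma 1 goes back to A. D. Wallace; see Lawson [11]. Lemma 2 is a form of the Eilenberg–Montgomery coincidence theorem [6]; see also Górniewicz [8]. Collapsing the boundary fibers lets the textbook proof of Brouwer's theorem apply, with no Lefschetz number.

## 3. QUASI-EQUILIBRIUM PROBLEMS

In this section, $\overline S(x)$ denotes the closure of $S(x)$.

**THEOREM 1.** *Let $(X,\Gamma)$ be a compact $G$-convex space. Let $S\colon X\multimap X$ have $G$-convex values and open fibers, and let $\overline S$ be u.s.c. Assume that $\psi\colon X\times X\to\overline{\mathbb R}$ satisfies*

(i) *$\{x:\psi(x,z)<0\}$ is open for every $z\in X$;*

(ii) *$\psi(x,\cdot)$ is $G$-quasi-convex for every $x\in X$; and*

(iii) *$\psi(x,x)\ge0$ for every $x\in X$.*

*Then some $\hat x\in\overline S(\hat x)$ satisfies $\psi(\hat x,z)\ge0$ for every $z\in S(\hat x)$.*

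*Proof.* The set $C=\{x:x\in\overline S(x)\}$ is closed, because $\overline S$ has a closed graph. Hence each set

$$U(z)=\{x\in S^-(z): x\notin C\ \text{ or }\ \psi(x,z)<0\}$$

is open. Since $S$ has nonempty values, a point lying in no $U(z)$ is a solution.

Suppose that there is no such point. Then $X$ is covered by the sets $U(z)$ with $z$ in some finite set $A$. The closed sets $\Delta_n\setminus\varphi_A^{-1}(U(z))$, $z\in A$, have empty intersection. By the KKM theorem, there are a nonempty $J\subset A$ and a point $x\in\varphi_A(\Delta_J)\subset\Gamma_J$ that lies in $U(z)$ for every $z\in J$.

Now $J\subset S(x)$, so $x\in\Gamma_J\subset S(x)$ and $x\in C$. It follows that $\psi(x,z)<0$ for every $z\in J$. Then (ii) gives $\psi(x,x)<0$, contrary to (iii). ∎

**COROLLARY 1.** *Take $X$ and $S$ as in Theorem 1. Let $Y$ be a space, and let $f$ be a continuous selection of $T\colon X\multimap Y$. Let $\phi\colon X\times Y\times X\to\overline{\mathbb R}$ be continuous and $G$-quasi-convex in its last variable, with $\phi(x,f(x),x)\ge0$ on $X$. Then some $\hat x\in\overline S(\hat x)$, together with $\hat y=f(\hat x)\in T(\hat x)$, satisfies $\phi(\hat x,\hat y,z)\ge0$ for every $z\in\overline S(\hat x)$.*

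*Proof.* Theorem 1, applied to $(x,z)\mapsto\phi(x,f(x),z)$, gives the inequality on $S(\hat x)$. Continuity extends it to the closure. ∎

*Remarks.* 1. Theorem 1 contains [12, Theorem 4], where $\psi$ is continuous. Corollary 1 is [12, Corollary 5].

2. Treating $C$ and its complement separately is a standard device for abstract economies; compare Borglin and Keiding [3]. For its use in quasi-equilibrium problems, see Ding [5], and for its KKM form, see Luc [13].

## 4. GENERALIZED QUASI-EQUILIBRIUM PROBLEMS

We now prove the main theorem from Lemmas 1 and 2.

**THEOREM 2.** *Let $X$ be an admissible convex subset of a t.v.s. $E$, and let $Y$ be a Hausdorff space. Let $S\colon X\multimap X$ be compact and continuous with closed convex values, and let $T\colon X\multimap Y$ be compact and acyclic. Assume that $\phi\colon X\times Y\times X\to\overline{\mathbb R}$ is continuous and that*

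(i) *$\phi(x,y,x)\ge0$ whenever $y\in T(x)$; and*

(ii) *$\phi(x,y,\cdot)$ is quasi-convex for every $(x,y)\in X\times Y$.*

*Then there are $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with*

$$\phi(\hat x,\hat y,z)\ge0\qquad\text{for every }z\in S(\hat x).$$

*Proof.* Let $K\subset X$ and $L\subset Y$ be the compact closures of $S(X)$ and $T(X)$. Let $W$ be the set of all $(x,y,u)\in X\times L\times K$ such that

$$y\in T(x),\qquad u\in S(x),\qquad \phi(x,y,u)\le\phi(x,y,z)\ \text{ for every }z\in S(x).$$

By (i), it suffices to find a point of $W$ with $x=u$.

*The set $W$ is closed in $X\times L\times K$.* The first two conditions are closed, since $T$ and $S$ have closed graphs. Suppose that the third fails, so that $\phi(x,y,u)>\phi(x,y,z)$ for some $z\in S(x)$. This inequality persists for $(x',y',u')$ near $(x,y,u)$ and $z'$ in an open neighborhood $O$ of $z$. Since $S$ is l.s.c., $S(x')$ meets $O$ for all $x'$ near $x$. Thus the third condition fails on a neighborhood of $(x,y,u)$.

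*Each slice $W_x=\{(y,u):(x,y,u)\in W\}$ is acyclic.* The slice is compact. Consider its projection to the acyclic set $T(x)$. The fiber over $y\in T(x)$ is the set of minimizers of the continuous quasi-convex function $\phi(x,y,\cdot)$ on the compact convex set $S(x)$. This fiber is nonempty, compact, and convex, so Lemma 1 applies.

*The set $W$ has a point with $x=u$.* Let $V$ be a neighborhood of $0$ in $E$, and take $h\colon K\to X$ as in the definition of admissibility. Then $P=\operatorname{co}h(K)$ is a finite dimensional compact convex subset of $X$. On the compact space $W\cap(P\times L\times K)$, define

$$p(x,y,u)=x,\qquad q(x,y,u)=h(u).$$

The fibers of $p$ are copies of the slices $W_x$, $x\in P$. Lemma 2 therefore gives $(x_V,y_V,u_V)\in W$ with $x_V=h(u_V)$, and so $u_V-x_V\in V$.

Direct the neighborhoods $V$ by reverse inclusion. A subnet of $(y_V,u_V)$ converges to some $(\hat y,\hat x)\in L\times K$. Along this subnet $x_V\to\hat x$ as well, because $u_V-x_V\to0$. Since $W$ is closed, $(\hat x,\hat y,\hat x)\in W$. ∎

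*Remarks.* 1. When $Y$ is an admissible convex subset of a t.v.s., Theorem 2 is exactly [12, Theorem 5]. We need no such structure on $Y$, because we never form a self-map of $X\times Y$ or approximate the variable $y$.

2. Recording successive multivalued choices in one space with acyclic fibers is the idea behind Górniewicz's treatment of composites of acyclic maps [8]. The approximation by $h$ is due to Klee [9], and Park [14, 15] applies it to acyclic maps. These are the closest antecedents of the proof that we know.

3. The same argument proves Park's theorem, quoted without proof as [12, Theorem 0]. Keep $X$, $Y$, and $T$ as in Theorem 2. Assume instead that $S$ is compact with a closed graph, that $\phi$ is upper semicontinuous, that $m(x,y)=\max_{z\in S(x)}\phi(x,y,z)$ is lower semicontinuous, and that each set of maximizers is acyclic. Replace the third condition defining $W$ by $\phi(x,y,u)\ge m(x,y)$. This condition is closed, since it fails exactly on the open set $\bigcup_{r\in\mathbb R}(\{\phi<r\}\cap\{m>r\})$. The fibers of $W_x\to T(x)$ are now acyclic by assumption, and the last step is unchanged. We obtain $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ such that $\hat x$ maximizes $\phi(\hat x,\hat y,\cdot)$ on $S(\hat x)$.
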